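# Optimal intensity parameter estimation for stationary determinantal point processes under an arbitrary Poisson background

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary determinantal point process with a real kernel is observed on a cube of volume $n$, together with an independent Poisson process of outliers. The intensity measure of the outliers is unknown and is only assumed to have total mass $O(n)$. We determine the supremum of the exponents $\gamma$ for which the intensity of the determinantal process can be estimated at rate $n^{-\gamma}$, locally uniformly in the kernel and against all such backgrounds. Let $\rho$ be the supremum of the Fourier transform of the kernel. Among kernels whose Fourier transform is at most $B(1+|\xi|)^{-d-s}$, the optimal exponent at every kernel is $\frac{s}{s+d}\min(\rho,1/2)$. A single estimator, depending only on $(s,B)$, attains every smaller exponent. In regular parametric models that allow slight thinning, the optimal exponent at an exponentially decaying kernel is $\min(\rho,1/2)$.

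## 1 Introduction

Determinantal point processes (DPPs) go back to Macchi (1975), and have been standard models for regular point patterns since Lavancier et al. (2015). The first parameter to estimate is the intensity $\lambda$. If the pattern contains spurious points, the usual count per unit volume is biased by their full density.

Biscio and Coeurjolly (2016) studied the median-based estimator of Coeurjolly (2017) for DPPs. In their simulations it resists outliers confined to a few small squares, but fails when the extra points are spread over the window. They called for a different approach to that case. One possibility is to fit a model for the noise. Redenbach et al. (2015) do so for a Strauss process with Poisson noise, and Beraha et al. (2025) for a Gaussian DPP with homogeneous Poisson noise. On the theoretical side, Qiu (2017) proved that the law of the superposition of a DPP and a Poisson process determines both components. His theorem concerns exact laws and does not address estimation from one pattern.

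In this paper, we ask how well $\lambda$ can be estimated when nothing is known about where the outliers tend to fall. They form an independent Poisson process with an arbitrary intensity measure of bounded mean density. By conditioning, this includes every independent stationary Cox process with finite intensity. The outliers may be uniform, localized or clustered at any scale, and they may outnumber the true points.

The answer depends on $\rho=\|\mathcal F(C)\|_\infty\in[0,1]$, the supremum of the Fourier transform of the kernel $C$. On a window of volume $n$, the optimal rate for kernels of smoothness $s$ is
$$n^{-\frac{s}{s+d}\min(\rho,1/2)+o(1)},$$
in the local minimax sense of Definition 4. In regular parametric models with exponentially decaying kernels and a free intensity, such as the Gaussian model, it is $n^{-\min(\rho,1/2)+o(1)}$. Thus every nonzero kernel in these classes allows a polynomial rate. Below $\rho=1/2$, the parametric exponent is the operator norm of the kernel itself.

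There are two main contributions. The first is an estimator. It starts from Qiu's observation that a Poisson background does not move the zeros of the generating functional. We reach these zeros by analytic continuation and recover $\lambda$ from them through a variational formula. The second is the matching lower bound, for which we construct Cox backgrounds that conceal a change of kernel in the law of the whole pattern. The use of complex analysis for both bounds follows work on population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017). The latter paper also finds a transition at $1/2$, for a linear functional of independent discrete observations.

Section 2 collects the properties of DPPs that we need. Section 3 states the results and describes the estimator. Section 4 gives examples and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Stationary determinantal point processes

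### 2.1 Background and notation

A *kernel* is a real, even, continuous function $C$ on $\mathbb R^d$ whose Fourier transform $\mathcal F(C)$ is an integrable function with values in $[0,1]$. We use the convention $e^{-2i\pi x\cdot\xi}$. The process $\mathbf X\sim DPP(C)$ has product densities $\det[C](x_1,\dots,x_l)$, where $[C]$ has entries $C(x_i-x_j)$. Its intensity is $\lambda=C(0)$. We write $K$ for convolution by $C$ on $L^2(\mathbb R^d)$, and $\rho(C)=\|\mathcal F(C)\|_\infty=\|K\|$. Fix $s,B>0$.

**Assumption $\mathcal A_C$.** The kernel satisfies $\mathcal F(C)(\xi)\le B(1+|\xi|)^{-d-s}$.

The set $\mathcal C$ of these kernels is compact and metrizable for locally uniform convergence. All neighbourhoods refer to this topology. Let $W_n=[0,n^{1/d}]^d$.

**Assumption $\mathcal A_M$.** We observe $\mathbf Z=\mathbf X+\mathbf Y$ on $W_n$. Here $\mathbf Y$ is a Poisson process independent of $\mathbf X$, and its intensity measure $\mu$ satisfies $\mu(W_n)\le Mn$.

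Point processes are viewed as counting measures, and $\mu$ may depend on $n$. Throughout, $n$ is large and $c$ denotes positive constants that do not depend on $n$.

For a bounded complex function $f$ with compact support, put
$$D_C(f)=\mathrm E\prod_{x\in\mathbf X}(1-f(x))=\det(I-fK)=\sum_{l\ge0}\frac{(-1)^l}{l!}\int\det[C](x)\prod_{i\le l} f(x_i)\,dx .\tag{1}$$
Hadamard's inequality gives $|D_C(f)|\le e^{\lambda\|f\|_1}$. If $f\ge0$, then $D_C(f)=\prod_k(1-\beta_k(f))$, where $\beta_1(f)\ge\beta_2(f)\ge\dots$ are the eigenvalues of $\sqrt fK\sqrt f$. Their sum is $\lambda\int f$. See Simon (2005) for Fredholm determinants.

A *weight* on a compact set $S$ is a measurable function that vanishes off $S$ and is bounded above and below by positive constants on $S$. Let $T_n=\{u\in\mathbb Z^d:S+u\subset W_n\}$, and let $\mathbf Z_u$ be the restriction of $\mathbf Z-u$ to $S$. For $f$ supported in $S$, define
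$$\widehat G_n(f)=\frac1{|T_n|}\sum_{u\in T_n}\prod_{x\in\mathbf Z_u}(1-f(x)).$$
Its expectation is
$$G_n(f)=D_C(f)A_n(f),\qquad A_n(f)=\frac1{|T_n|}\sum_{u\in T_n}e^{-\int f(x-u)\mu(dx)}.\tag{2}$$
For $f\ge0$, Jensen's inequality and $\mathcal A_M$ give
$$e^{-cM\sup f}\le A_n(f)\le1,\tag{3}$$
where $c$ depends only on $S$.

### 2.2 A mixing-type bound

The next estimate is of the kind proved by Poinas (2019) and Poinas et al. (2019).

**Lemma 1.** *Let $\Psi$ be a measurable map from configurations on $S$ to the unit ball of a separable Hilbert space. Uniformly in $C\in\mathcal C$, $\mu$ and $\Psi$,*
$$\mathrm E\Big\|\frac1{|T_n|}\sum_{u\in T_n}\{\Psi(\mathbf Z_u)-\mathrm E\Psi(\mathbf Z_u)\}\Big\|^2\le \frac cn .$$

*Proof.* Only $O(n)$ pairs of translates overlap. On disjoint translates $S_1,S_2$, the Poisson points are independent and can be integrated out. Inclusion–exclusion then bounds the covariance by
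$$\sum_{p,q\ge1}\frac{2^{p+q}}{p!\,q!}\int_{S_1^p\times S_2^q}\big|\det[C](x,y)-\det[C](x)\det[C](y)\big|\,dx\,dy.$$
Let $P_1,P_2$ be the diagonal blocks of $[C](x,y)$, and let $N$ be its off-diagonal block. The integrand vanishes if $P_1$ or $P_2$ is singular. Otherwise, the Schur complement formula and Hadamard's inequality bound it by
$$\det P_1\det P_2\,\operatorname{tr}(P_2^{-1}N^\top P_1^{-1}N)\le pq\,\lambda^{p+q-2}\sum_{i,j}C(x_i-y_j)^2.$$
The covariance is therefore at most $c\int_{S_1}\int_{S_2}C(x-y)^2$. Its sum over $S_2$ is bounded, because $\int C^2\le\lambda$. ∎

### 2.3 On the zeros of the generating functional

By (2) and (3), the background does not affect the sign of $G_n(f)$. These signs distinguish kernels.

**Lemma 2.** *If $C\ne C'$, there is a weight $f$ with $D_C(f)D_{C'}(f)<0$.*

*Proof.* We first show that some product density differs. Suppose not. Then $C(0)=C'(0)>0$ and $|C|=|C'|$. Choose $x$ with $C(x)\ne C'(x)$, and $k$ such that both kernels are positive at $x/k$. Let $j\ge2$ be minimal with $C(jx/k)\ne C'(jx/k)$.

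On the points $0,x/k,\dots,jx/k$, the two matrices differ only in the sign of the corner entries. Take a shortest path from the first point to the last through the other nonzero entries. On its vertices, the nonzero off-diagonal entries form a single cycle. The two minors differ by four times the product along this cycle, up to sign. This is a contradiction.

Now take $x_1,\dots,x_l$ at which the product densities differ, with $l$ minimal. Put $p(t)=\det(I-\operatorname{diag}(t)[C](x))$, and define $p'$ in the same way from $C'$. Then $p-p'$ is a nonzero multiple of $t_1\cdots t_l$. On $(0,\infty)^l$, the sum $p+p'$ is positive near $0$, and is negative when $t_1$ is large and the other coordinates are small enough. At one of its zeros, $pp'<0$.

Finally take $f=\sum_i t_i\mathbf 1_{S_i}/|S_i|$, where $S_i$ is a ball around $x_i$. By (1), $D_C(f)D_{C'}(f)\to p(t)p'(t)$ as the balls shrink. ∎

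The number $\rho$ determines how large $f$ must be to produce a zero.

**Lemma 3.** *Let $0<r<\rho(C_0)$. There are a compact set $S$ with nonempty interior and a bounded function $g_0$ supported in $S$ with the following properties. The function $\psi_0=C_0*g_0$ does not vanish on $S$, and $f_0=g_0/\psi_0$ is a weight on $S$ such that*
$$\sup f_0<1/r,\qquad \beta_1(f_0)=1>\beta_2(f_0).$$

*Proof.* Choose a cube $S'$ with $\beta_1(\mathbf 1_{S'})>r$. On continuous functions on $S'$, the map
$$f\mapsto\sup_{\|u\|_2=1}\int_{S'} f\,(K^{1/2}u)^2$$
is convex and continuous, and it equals $\beta_1(f)$ for $f\ge0$. By Mazur's theorem it is Gateaux differentiable on a dense set (Phelps, 1993). Choose a point of differentiability $f>0$ so close to $1$ that $\beta_1(f)>r\sup f$.

All maximizers $u$ then give the same function $(K^{1/2}u)^2$ on $S'$. If $u_1,u_2$ were orthonormal maximizers, comparison with $(u_1\pm u_2)/\sqrt2$ would force this function to vanish. Hence $\beta_1(f)$ is simple.

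Let $\psi\neq0$ be continuous with $K(f\psi)=\beta_1(f)\psi$. Set $S=\{x\in S':|\psi(x)|\ge\epsilon\}$ and $g_0=f\psi\mathbf 1_S$. As $\epsilon\to0$,
$$\|\psi_0-\beta_1(f)\psi\|_\infty\le c\,\epsilon\,|\{x\in S':0<|\psi(x)|<\epsilon\}|=o(\epsilon).$$
Thus $f_0=(1+o(1))f/\beta_1(f)$ uniformly on $S$. For small $\epsilon$, this gives $\sup f_0<1/r$ and $\beta_2(f_0)<1$. Finally, $\sqrt{f_0}\,\psi_0$ is an eigenfunction with eigenvalue $1$. ∎

## 3 Estimation of $\lambda$

### 3.1 The optimal exponent

**Definition 4.** Let $C_0\in\mathcal D\subset\mathcal C$. A sequence of estimators $\widehat\lambda_n$ *attains* $\gamma$ at $C_0$ if $C_0$ has a neighbourhood $U$ in $\mathcal D$ such that, for every $M<\infty$,
$$\sup_{C\in U}\ \sup_{\mu(W_n)\le Mn}\mathrm P_{C,\mu}\big(|\widehat\lambda_n-C(0)|>n^{-\gamma}\big)\to0 .$$
We write $\gamma^*(C_0,\mathcal D)$ for the supremum of the exponents attained by some sequence of estimators.

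**Theorem 5.** *For every $d\geq1$ and every $C_0\in\mathcal C$,*
$$\gamma^*(C_0,\mathcal C)=\frac s{s+d}\,\min\Big(\rho(C_0),\frac12\Big).$$
*One sequence of estimators, depending only on $(s,B)$, attains every $\gamma<\gamma^*(C_0,\mathcal C)$ at every $C_0\in\mathcal C$.*

For parametric models we use the following condition.

**Assumption $\mathcal A_\Theta$.** The model is $\mathcal D=\{C_\theta:\theta\in\Theta\}\subset\mathcal C$, with $\Theta$ a compact subset of a Euclidean space. For every ball centred at $0$, the map sending $\theta$ to the restriction of $C_\theta$ to that ball is injective on $\Theta$. This map is continuously differentiable near $\Theta$ for the uniform norm, with injective differential.

Write $\|C\|_{1,a}=\int e^{a|x|}|C(x)|\,dx$.

**Theorem 6.** *Under $\mathcal A_\Theta$, one sequence of estimators attains every $\gamma<\min(\rho(C_0),1/2)$ at every $C_0\in\mathcal D$. Suppose moreover that $0<\|C_0\|_{1,a}<\infty$ for some $a>0$, and that $tC_0\in\mathcal D$ for all $t<1$ close to $1$. Then*
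$$\gamma^*(C_0,\mathcal D)=\min\Big(\rho(C_0),\frac12\Big).$$

The exponent has a simple explanation. Consider $\zeta\mapsto G_n(\mathbf 1_S/\zeta)$ for a large cube $S$. It is analytic on $\operatorname{Re}\zeta>0$, whatever the background. It can be estimated at rate $n^{-1/2}$ on $\operatorname{Re}\zeta\ge1/2$, where $|1-1/\zeta|\le1$. Its largest real zero is close to $\rho$. If $\rho<1/2$, interpolation across the strip $0<\operatorname{Re}\zeta<1/2$ suggests the error $(n^{-1/2})^{2\rho}$ at this zero.

### 3.2 An estimator based on zeros

Fix $C_0\in\mathcal C$ and $0<r\le1/2$ with $r<\rho(C_0)$. We construct an estimator for a neighbourhood of $C_0$. The proof of Theorem 5 removes the dependence on $C_0$.

Take $S,g_0,\psi_0,f_0$ from Lemma 3. After a translation, $S$ contains a ball of radius $a_0$ centred at $0$. Let $\mathbb H$ be the Sobolev space $H^d$ on an open cube containing $S$. It embeds in the bounded continuous functions.

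*Continuation.* If $r=1/2$, put $\widehat H_n=\widehat G_n$. Otherwise choose $\sigma$ with $\max(1,\sup f_0/2)<\sigma<1/(2r)$, and put
$$\chi(\zeta)=\frac r{1-2\epsilon}\{\zeta-1+\epsilon(\zeta-1)^2\}.$$
Take $\epsilon\in(0,1/2)$ so small that $\chi(\sigma)\le1/2-r$. Take $y_0$ so large that $\operatorname{Re}\chi\le-r$ on the horizontal sides of the rectangle $[\epsilon,\sigma]\times[-y_0,y_0]$. Following Carleman's method of continuation (see Aizenberg, 1993), set
$$\widehat H_n(f)=\operatorname{Re}\frac1{2\pi i}\int_{\sigma-iy_0}^{\sigma+iy_0}\widehat G_n(f/\zeta)\,\frac{n^{\chi(\zeta)}}{\zeta-1}\,d\zeta .$$
The next lemma does not use the eigenvalue conditions of Lemma 3.

**Lemma 7.** *Let $\psi_0\in\mathbb H$ have no zero on $S$, and let $f_0=g_0/\psi_0$ be a weight on $S$ with $\sup f_0<1/r$. For all small enough $\eta>0$,*
$$\mathrm E\sup_{\|\psi-\psi_0\|_{\mathbb H}\le\eta}\big|\widehat H_n(g/\psi)-G_n(g/\psi)\big|\le cn^{-r},$$
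*uniformly in $C\in\mathcal C$, in $\mu$, and in $g$ supported in $S$ with $\|g-g_0\|_\infty\le\eta$.*

*A variational estimator.* Let $Q_C(g)=\iint g(x)C(x-y)g(y)\,dx\,dy$. For $g$ near $g_0$, we estimate it by
$$q_n(g)=\inf\Big\{\int_S g\psi:\ \|\psi-\psi_0\|_{\mathbb H}\le\eta,\ \widehat H_n(g/\psi)>0\Big\},$$
with $q_n(g)=0$ if the set is empty. Let $\varphi$ be real, bounded by $1$ and supported in $\{|x|\le a_0\}$. For a small fixed $\eta_1>0$, put
$$\widehat Q_n(\varphi)=\frac{q_n(g_0+\eta_1\varphi)+q_n(g_0-\eta_1\varphi)-2q_n(g_0)}{2\eta_1^2}.$$

*The intensity.* Let $w$ be smooth and supported in the same ball, with $0\le w\le1$ and $w=1$ near $0$. With $\tau=n^{-r/(s+d)}$, define
$$\widehat\lambda_n=\tau^{-d}\Big\{\widehat Q_n\big(w\cos(\pi|\cdot|^2/\tau)\big)+\widehat Q_n\big(w\sin(\pi|\cdot|^2/\tau)\big)\Big\}.\tag{4}$$

**Proposition 8.** *There are $\eta,\eta_1>0$ and a neighbourhood $U$ of $C_0$ in $\mathcal C$ such that, for every $M$,*
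$$\mathrm E|\widehat Q_n(\varphi)-Q_C(\varphi)|\le c_Mn^{-r},\qquad \mathrm E|\widehat\lambda_n-\lambda|\le c_Mn^{-rs/(s+d)},$$
*uniformly in $C\in U$, in $\mu$ satisfying $\mathcal A_M$, and in $\varphi$ as above.*

### 3.3 Backgrounds that conceal a change of kernel

In the next two statements, $\mathbf X_i\sim DPP(C_i)$ is independent of $\mathbf Y_i$. We write $d_n$ for the total variation distance between the laws of $\mathbf X_0+\mathbf Y_0$ and $\mathbf X_1+\mathbf Y_1$ on $W_n$.

**Proposition 9.** *Let $C_0$ and $C_1=C_0+\Delta$ belong to $\mathcal C$, with $\rho(C_i)\le\bar\rho<1$, $\Delta\in L^1$ and $\Delta(0)\ge0$. There are Cox processes with $\mathrm E\mathbf Y_i(W_n)\le(3+\Delta(0))n$ such that*
$$d_n\le c\sqrt n\,\|\Delta\|_1 ,$$
*where $c$ depends only on $\bar\rho$ and $\mathcal C$.*

Below the threshold $1/2$, much larger changes can be concealed.

**Proposition 10.** *Let $C_0\in\mathcal C$ satisfy $\|C_0\|_{1,a}<\infty$ for some $a>0$, and let $\rho(C_0)<\gamma<1/2$. There is $M_0$ with the following property. For every sequence $C_1=C_0+\Delta_n\in\mathcal C$ with $\Delta_n(0)\ge0$ and $\|\Delta_n\|_{1,a}\le n^{-\gamma}$, there are Cox processes, depending on $n$, such that $\mathrm E\mathbf Y_i(W_n)\le M_0n$ and $d_n\to0$.*

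The random intensity measures in the proofs have atoms, but this is inessential. Displace every point independently and uniformly within a small ball. This does not increase total variation distances, and it makes the intensity measures absolutely continuous. For fixed $n$, it changes the laws of the $\mathbf X_i$ arbitrarily little, by continuity of translations in $L^1$. Theorems 5 and 6 therefore also hold if $\mu$ is required to have a density.

## 4 Examples and complements

The largest $t$ for which $tC$ is a kernel is $1/\rho(C)$. Hence $\rho=\lambda/\lambda_{\max}$, where $\lambda_{\max}$ is the largest intensity allowed by the shape of the kernel. For nonnegative kernels, $\rho=\int C$.

The Gaussian model $C(x)=\lambda e^{-|x/\alpha|^2}$ satisfies $\mathcal A_\Theta$ on compact sets of admissible positive parameters, for $B$ large enough. At interior parameters, Theorem 6 gives
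$$\gamma^*=\min\{\lambda(\sqrt\pi\,\alpha)^d,\ 1/2\}.$$
The two compactly supported planar models simulated by Biscio and Coeurjolly (2016), DPP1 and DPP2, have $\rho=1/16$ and $\rho=9/16$. When the kernel is known up to a multiplicative constant, their optimal exponents are $1/16$ and $1/2$.

The slow rates come from large local masses of $\mu$. If $\mu\le M\,dx$, the bounds of Proposition 8 hold with $1/2$ in place of $r$ at every nonzero kernel. To see this, take $\widehat H_n=\widehat G_n$. The map $\Psi$ in the proof of Lemma 7 then has norm at most $c^k$ on configurations of $k$ points. Lemma 1 extends to such maps with the same proof, because the local counts now have bounded exponential moments of all orders.

Localized deletions can be handled by the median device of Coeurjolly (2017). Split $W_n$ into a fixed number of equal cubes and take the median of the estimators computed on them. The exponents are unchanged if the data in fewer than half of the cubes are then altered arbitrarily.

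## 5 Conclusion

For the kernels considered here, the intensity of a DPP can be estimated at a polynomial rate under any independent Poisson background of bounded mean density. The optimal exponent is an explicit function of $\|\mathcal F(C)\|_\infty$.

Three limitations remain. For $\rho\le1/2$, we do not determine the factors of order $n^{o(1)}$. The constant $M_0$ in Proposition 10 depends on $\gamma$, so we do not determine the exponent for one prescribed value of $M$. Finally, the estimator is designed for the proofs, and we have not studied its finite-sample behaviour.

## Appendix

### Proof of Lemma 7

Let $\zeta$ lie on the segment of integration, or put $\zeta=\sigma=1$ if $r=1/2$. Uniformly on $S$,
$$|1-f_0/\zeta|^2=1-f_0(2\sigma-f_0)/|\zeta|^2\le1-c.$$
Write $\psi=\psi_0+2\eta v$ with $\|v\|_{\mathbb H}\le1/2$. We have $v(x)=\langle k_x,v\rangle$, with $\|k_x\|$ bounded. A geometric series gives
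$$1-\frac{g(x)}{\zeta\psi(x)}=\sum_{j\ge0}\langle a_j(x),v^{\otimes j}\rangle,$$
where
$$a_0=1-\frac g{\zeta\psi_0},\qquad a_j=-\frac g{\zeta\psi_0}\Big(\frac{-2\eta k_x}{\psi_0}\Big)^{\otimes j}\quad(j\geq1).$$
For small $\eta$, we have $\sum_j\|a_j(x)\|\le1$. This property is preserved when such series are multiplied.

The product over a configuration $\mathbf z$, taken in lexicographic order, therefore equals $\langle\Psi(\mathbf z),\bigoplus_jv^{\otimes j}\rangle$. Here $\Psi(\mathbf z)$ does not depend on $v$ and lies in the unit ball of the complexification of $\bigoplus_j\mathbb H^{\otimes j}$. Since $\|\bigoplus_jv^{\otimes j}\|\le2$, Lemma 1 gives
$$\mathrm E\sup_\psi\big|(\widehat G_n-G_n)(g/(\zeta\psi))\big|\le cn^{-1/2}.\tag{5}$$
This settles the case $r=1/2$.

For $r<1/2$ and $f=g/\psi$, Cauchy's formula on the rectangle gives
$$G_n(f)=\frac1{2\pi i}\oint G_n(f/\zeta)\frac{n^{\chi(\zeta)}}{\zeta-1}\,d\zeta .$$
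On the rectangle, $|A_n(f/\zeta)|\le1$ and $|D_C(f/\zeta)|\le c$. On its left and horizontal sides, $\operatorname{Re}\chi\le-r$, so they contribute $O(n^{-r})$. On the right side, $\operatorname{Re}\chi\le1/2-r$, and (5) completes the proof. ∎

### Proof of Proposition 8

Eigenvalues are continuous in the operator norm. We can thus choose $\eta$ and $U$ so that $\beta_2(g/\psi)\le1-c$ for all $C\in U$ and all $g,\psi$ as in Lemma 7. The sum of the eigenvalues is bounded, so (2) and (3) give
$$G_n(g/\psi)=\{1-\beta_1(g/\psi)\}\,R_n(g/\psi),\qquad 0<c'_M\le R_n\le1.\tag{6}$$

By $\mathcal A_C$, the functions $C*g$ are bounded in $H^{d+s}(\mathbb R^d)$. They converge locally uniformly to $\psi_0$ as $(C,g)\to(C_0,g_0)$, and hence in $\mathbb H$ by Rellich's theorem. Shrink $U$ and choose $\eta_1\le\eta$ so that $\psi^*=C*g$ is within $\eta/2$ of $\psi_0$ whenever $\|g-g_0\|_\infty\le\eta_1$. The weight $g/\psi^*$ has $1$ as an eigenvalue, so $\beta_1(g/\psi^*)=1$.

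Let $e_n$ be the supremum in Lemma 7. If $\psi$ is admissible in the definition of $q_n(g)$, then (6) gives $\beta_1(f)\le1+e_n/c'_M$ for $f=g/\psi$. Consequently,
$$Q_C(g)\le\beta_1(f)\int_S \frac{g^2}f\le\Big(1+\frac{e_n}{c'_M}\Big)\int_Sg\psi .$$
Conversely, let $t>2e_n/c'_M$ be small and take $\psi=(1+t)\psi^*$. By (6), $G_n(g/\psi)\ge c'_Mt/2>e_n$. This $\psi$ is admissible, and $\int g\psi=(1+t)Q_C(g)$.

Hence $|q_n(g)-Q_C(g)|\le c_Me_n$ when $e_n$ is below a fixed constant. The same bound holds otherwise, since $q_n$ and $Q_C$ are bounded. Lemma 7 and the parallelogram identity prove the first assertion.

Now put $\varphi_\tau(x)=w(x)e^{i\pi|x|^2/\tau}$. Completing the square gives
$$|\mathcal F(\varphi_\tau)(\xi)|^2=\tau^d|w_\tau(\tau\xi)|^2,\qquad\text{where }\ \mathcal F(w_\tau)(\xi)=e^{-i\pi\tau|\xi|^2}\mathcal F(w)(\xi).$$
The functions $w_\tau$ are bounded by $\|\mathcal F(w)\|_1$. A Taylor expansion of the multiplier shows that $w_\tau=1+O(\tau^k)$ for every $k$, uniformly on a ball where $w=1$. By $\mathcal A_C$,
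$$\tau^{-d}\{Q_C(\operatorname{Re}\varphi_\tau)+Q_C(\operatorname{Im}\varphi_\tau)\}=\int\mathcal F(C)(\xi)|w_\tau(\tau\xi)|^2d\xi=\lambda+O(\tau^s).$$
The expected error of (4) is thus $O(\tau^s+\tau^{-d}n^{-r})$, as claimed. ∎

### Proof of Proposition 9

In this proof and the next, the generating functional of a finite signed measure on configurations is the integral of $\prod_x(1+h(x))$. Its values for small $h\le0$ determine the measure, by analytic continuation along simple functions.

Assume $\Delta\ne0$. Restrict all operators to $W_n$, and let $\mathbf X_t$ have kernel $C_0+t\Delta$ and operator $K_t$. For small $h$,
$$\partial_t\log\det(I+hK_t)=\Delta(0)\int h-\iint h(x)h(y)\Delta(x-y)\,[K_t(I+hK_t)^{-1}](y,x)\,dx\,dy.\tag{7}$$
Put $L=K_t(I-K_t)^{-1}$ and $z=1+h$. Then $K_t(I+hK_t)^{-1}=L(I+zL)^{-1}$. The Janossy densities of $\mathbf X_t$ are $\det(I-K_t)\det[L]$ (Macchi, 1975). Fredholm's formula for the first minor therefore reads
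$$\det(I+hK_t)\,[L(I+zL)^{-1}](y,x)=\mathrm E\Big[\ell_{\mathbf X_t}(y,x)\prod_{u\in\mathbf X_t}z(u)\Big],$$
where $\ell_{\mathbf u}(y,x)=L(y,x)-L(y,\mathbf u)L(\mathbf u,\mathbf u)^{-1}L(\mathbf u,x)$. This Schur complement is positive semidefinite and is dominated by $L$. Hence $|\ell_{\mathbf u}|\le\sup_xL(x,x)\le C_1(0)/(1-\bar\rho)$.

Take a Poisson process of pairs $(x,y)\in W_n^2$ with intensity $p(x,y)=|\Delta(x-y)|/\|\Delta\|_1$. Let $\mathbf Y_t$ be the Cox process directed by
$$\{1+(1-t)\Delta(0)\}\,dx+\sum_{(x,y)}(\delta_x+\delta_y).$$
Among its independent components are a unit-rate Poisson process of single points and a Poisson process of pairs with intensity $e^{-2}p$.

Let $\mathbf Z_t=\mathbf X_t+\mathbf Y_t$. The dependence of $\mathbf Y_t$ on $t$ cancels the first term of (7). Moreover,
$$h(x)h(y)=(z(x)z(y)-1)-(z(x)-1)-(z(y)-1).$$
For every function $\Phi$ of the configuration with $|\Phi|\le1$, it follows that
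$$\mathrm E\Phi(\mathbf Z_1)-\mathrm E\Phi(\mathbf Z_0)=-\int_0^1\!\!\iint\Delta(x-y)\,\mathrm E\big[\ell_{\mathbf X_t}(y,x)(\nabla_{xy}-\nabla_x-\nabla_y)\Phi(\mathbf Z_t)\big]dx\,dy\,dt .$$
Here $\nabla$ denotes the increment caused by adding the indicated points.

For a Poisson process $\Pi$ with finite intensity measure $\nu$, the Mecke formula (Last and Penrose, 2017) gives
$$\Big|\int k(u)\,\mathrm E\nabla_u\Phi(\Pi)\,\nu(du)\Big|=\Big|\mathrm E\Big[\Phi(\Pi)\int k\,d(\Pi-\nu)\Big]\Big|\le\|k\|_{L^2(\nu)} .$$
Apply this to the pairs and to the single points, conditionally on $\mathbf X_t$ and the other components. In both cases $|k|\le c\|\Delta\|_1$ and $\nu$ has mass at most $n$. The bound follows. ∎

### Proof of Proposition 10

We expand the ratio of the two generating functionals in a suitable variable. Terms of low degree are cancelled by changing the law of the random intensity. Terms of high degree are made negligible by Poisson sampling. We write $\Delta=\Delta_n$.

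Let $\sigma$ be a finite signed measure on the space of finite intensity measures $\Lambda$. Denote by $\Gamma\sigma$ the corresponding signed mixture of Poisson laws. Its generating functional is $\widehat\sigma(h)=\int e^{\int h\,d\Lambda}\sigma(d\Lambda)$. The map $\Gamma$ preserves positivity and convolution. We use the same notation for scalar intensities.

For a probability $P$, put $\|\sigma\mid P\|_q=\|d\sigma/dP\|_{L^q(P)}$. We use three rules:

- **(N1)** $\|\sigma*\sigma'\mid P*P'\|_q\le\|\sigma\mid P\|_q\|\sigma'\mid P'\|_q$.
- **(N2)** $\|\int\sigma_m\,d\mathbb Q\mid\int P_m\,d\mathbb Q\|_q\le\sup_m\|\sigma_m\mid P_m\|_q$ for a probability $\mathbb Q$.
- **(N3)** $\|\sigma\mid P\|_q\le2\|\sigma\mid P'\|_q$ if $P'\le2P$.

The first two hold because conditional expectation contracts $L^q$, and the third is immediate. Finally, put $\operatorname{Geo}(P)=\sum_{k\ge0}2^{-k-1}P^{*k}$, so that $P*\operatorname{Geo}(P)\le2\operatorname{Geo}(P)$.

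**Step 1: a scalar intensity.** Let $\mathcal E_b$ be the exponential law with mean $b\ge1$. Put
$$\nu_j=(\mathcal E_b-\delta_0)^{*j},\quad \iota=\tfrac12(\delta_0+\mathcal E_{4b}),\quad\kappa=2(1+4b),\quad\vartheta=\frac{8b+1}{8b+5}.$$
Then $\widehat\nu_j(y)=v(y)^j$, where $v(y)=by/(1-by)$. We claim that, for $j\ge1$,
$$|\nu_j|\le\kappa j\,\iota,\qquad|\Gamma\nu_j|\le\kappa\vartheta^j\,\Gamma\iota.\tag{8}$$

Apart from an atom $(-1)^j$ at $0$, the measure $\nu_j$ has density $(-1)^{j-1}b^{-1}e^{-t/b}L^{(1)}_{j-1}(t/b)$. The Laguerre polynomials satisfy $|L^{(1)}_{j-1}(t)|\le je^{t/2}$ for $t\ge0$ (Abramowitz and Stegun, 1964, 22.14.13). This gives the first inequality.

For the second, the Möbius map $z\mapsto v(z-1)$ sends the circle $|z|=1+1/(4b)$ to the circle with diameter $[-\vartheta,1/3]$. Cauchy's estimate gives
$$|\Gamma\nu_j(\{k\})|\le\vartheta^j\Big(\frac{4b}{1+4b}\Big)^k=(1+4b)\,\vartheta^j\,\Gamma\mathcal E_{4b}(\{k\}).$$

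Let $\pi_N=\operatorname{Geo}(\iota)^{*N}$. For $q\ge2$,
$$\|\nu_j*\pi_N\mid\pi_N\|_q\le\frac{c_q\kappa j}{\sqrt N},\qquad\|\Gamma(\nu_j*\pi_N)\mid\Gamma\pi_N\|_q\le\frac{c_q\kappa\vartheta^j}{\sqrt N}.\tag{9}$$
Indeed, by (8) the density $\phi$ of $\nu_j*\pi_1$ with respect to $\pi_1$ is bounded by $2\kappa j$, and it is centred. For independent $t_i\sim\pi_1$, the density of $\nu_j*\pi_N$ is the conditional expectation of $N^{-1}\sum_{i\le N}\phi(t_i)$ given $\sum_i t_i$. Hoeffding's inequality gives the first bound. The second is proved in the same way.

Fix $\rho_0\in(\rho(C_0),\gamma)$ and put $r_0=b/(b+\rho_0)$. The inverse of $v$ is $y=v/\{b(1+v)\}$, so
$$|v|<r_0\ \Longrightarrow\ |y|\le1/\rho_0.\tag{10}$$
As $b\to\infty$, we have $\log r_0/(2\log\vartheta)\to\rho_0$. We can therefore fix $b$ and $0<r_2<r_1<r_0$ such that
$$\gamma_1:=\frac{\log r_2}{2\log\vartheta}<\gamma.$$
In particular, $\vartheta<r_2$.

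**Step 2: an algebra of series.** Consider a grid of cubic cells. Call two cells adjacent if their centres are within distance $R$. The grid and $R$ are chosen in Step 3, independently of $n$. We work on a cube $W\supset W_n$ of volume at most $2n$. It is a union of blocks of side $\ell\asymp\log^2n$, and each block is a union of cells.

Given $h$, put $v_x=v(h(x))$ for a point $x$. For a cell $A$, put $v_A=v(y_A)$, where $y_A$ is the mean of $h$ on $A$. A set of cells is *anchored* at $x=(x_1,\dots,x_p)$ if each of its connected components contains a cell adjacent to the cell of some $x_i$. A power series in the $v_A$ is anchored at $x$ if the cells occurring in each of its monomials form an anchored set.

We consider series
$$F=\sum_{p\ge1}\ \sum_{j_1,\dots,j_p\ge1}\int_{W^p}\Phi_{x,j}\big((v_A)_A\big)\prod_{i\le p}v_{x_i}^{j_i}\,dx,$$
where $\Phi_{x,j}$ has real coefficients and is anchored at $x$. The norm of such a representation is
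$$\|F\|_r=\sum_p\sum_j\int_{W^p}\sup_{|v_A|<r}|\Phi_{x,j}|\ \prod_{i\le p}(4\kappa j_ir^{j_i})\,dx.\tag{11}$$
Series are multiplied by concatenating their points. This preserves anchoring, and the norm is submultiplicative. By Cauchy's estimate, the part of $F$ of any given total degree has norm at most $\|F\|_r$.

Since $h(x)=b^{-1}\sum_{j\ge1}(-1)^{j-1}v_x^j$, each factor $h(x_i)$ contributes the constant $\kappa_1=4\kappa b^{-1}\sum_jjr_0^j$ to $\|\cdot\|_{r_0}$.

**Step 3: the ratio of determinants.** Let $K_t$ be the operator with kernel $C_0+t\Delta$ on $W$. We show that, for small $h$,
$$\frac{\det(I+hK_1)}{\det(I+hK_0)}=\exp\Big(\Delta(0)\int_W h+\sum_kF_k\Big),\qquad\|F_k\|_{r_1}\le\delta:=c\,\ell^dn^{-\gamma}.\tag{12}$$
The sum has at most $n$ terms. The series $F_k$ involves $v_A$ only for $A$ in a set $V_k$ of cells, and $\sum_k(|V_k|+1)\le cn$.

Choose $\alpha\in(0,a/4]$ and $\rho_1$ such that
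$$\rho(C_0)+\int|C_0(x)|(e^{2\alpha|x|}-1)\,dx<\rho_1<\rho_0.$$
Multiply $C_0$ by an even continuous cutoff with values in $[0,1]$ that vanishes for $|x|>R$. Let $\bar C(x,y)$ be the value of this function at the difference of the centres of the cells of $x$ and $y$. Given $\eta\in(0,1)$, uniform continuity lets us choose the cutoff and then the grid so that
$$|C_0(x-y)-\bar C(x,y)|\le k_0(x-y),\qquad\|k_0\|_{1,a}\le\eta .$$

Let $\bar K$ have kernel $\bar C$ on $W$, and put $\bar L=\bar K(I+h\bar K)^{-1}$. The Neumann series shows that $\bar L(x,y)$ depends on $h$ only through the $y_A$, and is anchored at $x$. To bound it, we may take $h$ constant on cells, with complex values satisfying $|h|\le1/\rho_0$.

We use the conjugation argument of Combes and Thomas (1973). For a unit vector $u$, let $\bar K_u$ have kernel $\bar C(x,y)e^{2\alpha u\cdot(x-y)}$. Schur's test, applied to $\bar K_u-K_0$, gives $\|\bar K_u\|\le\rho_1$ for small $\eta$. The rows and columns of $\bar K_u$ have squared $L^2$ norms at most $C_0(0)(\|C_0\|_{1,a}+1)$. Conjugating $\bar L-\bar K=-\bar K(I+h\bar K)^{-1}h\bar K$, and taking $u$ along $x-y$, gives
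$$|\bar L(x,y)-\bar C(x,y)|\le\frac{C_0(0)(\|C_0\|_{1,a}+1)}{\rho_0-\rho_1}\,e^{-2\alpha|x-y|}.$$
By (10), we obtain $\sup_{|v_A|<r_0}|\bar L(x,y)|\le k_1(x-y)$, where $\|k_1\|_\infty+\|k_1\|_{1,\alpha}\le c_1$. The constant $c_1$ does not depend on $\eta$ or on the grid. Put $\kappa_2=\kappa_1+c_1\kappa_1^2$. We now fix $\eta\le1/(4\kappa_2)$, and with it $R$ and the grid.

Let $T=(I+h\bar K)^{-1}h=h-h\bar Lh$ and $K'_t=K_t-\bar K$. The kernel of $K'_t$ is bounded. It is also dominated by $k_0+|\Delta|$, whose $\|\cdot\|_{1,\alpha}$ norm is at most $2\eta$. The identity $(I+hK_t)^{-1}h=(I+TK'_t)^{-1}T$ shows that the logarithm of the ratio in (12) is $\Delta(0)\int h+F$, where
$$F=-\operatorname{tr}(h\bar Lh\Delta)+\int_0^1\sum_{m\ge1}\operatorname{tr}\big((-TK'_t)^mT\Delta\big)\,dt .$$

Expand each $T$. Every term is an integral of $\prod_i h(x_i)$ against a cyclic product of kernels, and is a series as in Step 2. Bound one factor $K'_t$ by its supremum, or the factor $\bar L$ in the first term. The remaining kernels form a path through all the points. Thus the integral (11), with $r=r_0$, with $x_1$ held fixed, and with an extra factor $e^{\alpha\operatorname{diam}(x)}$, is at most
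$$cn^{-\gamma}\Big(1+\sum_{m\ge1}\kappa_2^{m+1}(2\eta)^{m-1}\Big)\le c'n^{-\gamma}.\tag{13}$$

For the $k$th block, let $V_k$ consist of the cells of $W$ in the concentric cube of side $3\ell$. Define $F_k$ by restricting $x_1$ to the block and setting $v_A=0$ for $A\notin V_k$. By (13), $\|F_k\|_{r_1}\le c\ell^dn^{-\gamma}$.

It remains to bound $F_0=F-\sum_{k\ge1}F_k$, for which $V_0$ is the set of all cells of $W$. If $\operatorname{diam}(x)\le\ell/2$, anchoring forces each discarded monomial to have degree at least $\ell/(3R)$ in the $v_A$. Schwarz's lemma and (13) give
$$\|F_0\|_{r_1}\le cn^{1-\gamma}\big\{(r_1/r_0)^{\ell/(3R)}+e^{-\alpha\ell/2}\big\}\le n^{-\gamma}.$$
This proves (12).

**Step 4: truncation.** Fix $k$, and write $F=F_k$ and $V=V_k$. Let $E_j^\pm$ be the part of degree $j$ of $e^{\pm F}$. Then $E_0^\pm=1$, and $\|E_j^\pm\|_{r_1}\le2\delta$ for $j\ge1$. Put $J=\lfloor\gamma_1\log n/\log(1/r_2)\rfloor$, so that
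$$r_2^{-J}\le n^{\gamma_1},\qquad\vartheta^J\le cn^{-1/2}.$$
Since $e^Fe^{-F}=1$,
$$e^F\sum_{j\le J}E_j^-=1+\sum_{j>J}E'_j,\qquad E'_j=\sum_{i\le J}E^+_{j-i}E_i^-,\qquad\|E'_j\|_{r_1}\le4\delta.\tag{14}$$

To a monomial $m=\prod_{A\in\mathcal U}v_A^{j_A}\prod_{i\le p}v_{x_i}^{j_i}$ with positive exponents, assign the cost
$$w(m)=\prod_{A\in\mathcal U}(\epsilon j_A)\prod_{i\le p}(\kappa j_i).$$
We claim that there is $\epsilon>0$, independent of $n$, such that every series $E$ homogeneous of degree $j$ can be written as
$$E=\int m\,\omega(dm),\qquad\int2^pw\,d|\omega|\le r_2^{-j}\|E\|_{r_1},\tag{15}$$
with $\omega$ a signed measure on monomials.

Put $t=r_2/r_1$ and $\epsilon'=\epsilon t/(1-t)^2$, and let $D$ be the number of cells adjacent to a given cell. At most $(eD)^l$ connected sets of $l$ cells contain a given cell. For small $\epsilon$, therefore,
$$\sum_{\mathcal U\text{ anchored at }x}(\epsilon')^{|\mathcal U|}\le\exp\Big(pD\sum_{l\ge1}(eD\epsilon')^l\Big)\le2^p.$$
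So the sum of $\prod_A(\epsilon j_A)$ over anchored monomials of degree at most $j$ is at most $t^{-j}2^p$. A coefficient of degree $l$ of a power series $\Phi$ is at most $r_1^{-l}\sup_{|v_A|<r_1}|\Phi|$. Comparison with (11) proves (15).

Let $\omega_1$ represent $\sum_{1\le j\le J}E_j^-$, and let $\omega_2$ represent $\sum_{j>J}E'_j$. With $a_1=c\delta r_2^{-J}$ and $a_2=a_1\vartheta^J$, we obtain
$$\int2^pw\,d|\omega_1|\le a_1,\qquad\int2^p\vartheta^{\deg m}w\,d|\omega_2|\le a_2 .$$
Here $a_1\le n^{-(\gamma-\gamma_1)/2}$ and $a_2=o(n^{-1/2})$.

**Step 5: the random intensities.** Fix $q\ge2$ with $q(\gamma-\gamma_1)>2$, and then $N$ with $c_q\kappa/\sqrt N\le\epsilon$. Let $u_A$ be the uniform probability on the cell $A$. Define three measures:

- $P_V$ is the law of $\sum_{A\in V}t_Au_A$, with independent masses $t_A\sim\pi_N$.
- $P_m$ is the law of $\sum_{i\le p}t_i\delta_{x_i}$, with independent masses $t_i\sim\iota$.
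- $\sigma_m$ is the image of $\bigotimes_{A\in\mathcal U}\nu_{j_A}\otimes\bigotimes_{i\le p}\nu_{j_i}$ under $t\mapsto\sum_A t_Au_A+\sum_i t_i\delta_{x_i}$.

Then $\widehat\sigma_m=m$. By (8), (9) and (N1),
$$\|\sigma_m*P_V\mid P_m*P_V\|_q\le w(m),\qquad\|\Gamma(\sigma_m*P_V)\mid\Gamma(P_m*P_V)\|_q\le\vartheta^{\deg m}w(m).$$

Complete the measure
$$\frac{w\,|\omega_1|}{2a_1}+\frac{\vartheta^{\deg m}w\,|\omega_2|}{2a_2}$$
to a probability $\mathbb Q$ by adding mass at the monomial $1$. Put $\bar P=\int P_m\,d\mathbb Q$ and $P=P_V*\operatorname{Geo}(\bar P)$. Apply (N2), convolve with $\operatorname{Geo}(\bar P)$, and apply (N3). This gives
$$\int\sigma_m*P\ \omega_1(dm)=\phi_1P,\qquad\int\Gamma(\sigma_m*P)\,\omega_2(dm)=\phi_2\,\Gamma P,\qquad\|\phi_i\|_q\le4a_i .$$
Both densities are centred, since $\sigma_m$ has total mass zero for $m\ne1$.

Set $\widetilde P=(1+\phi_1)P$. Its transform is $\widehat P\sum_{j\le J}E_j^-$. By (14),
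$$e^F\times\big(\text{generating functional of }\Gamma\widetilde P\big)=\text{generating functional of }(1+\phi_2)\Gamma P\tag{16}$$
for small $h\le0$. All the series converge absolutely there, because $|m|\le\vartheta^{\deg m}w(m)$.

The measure $\widetilde P$ need not be positive. Let $P'$ be the probability proportional to $(1+\phi_1)_+P$. Since $(1+\phi_1)_-\le|\phi_1|^q$,
$$\|P'-\widetilde P\|_{TV}\le2(4a_1)^q=o(1/n).\tag{17}$$
Also $\int2^p\,d\mathbb Q\le2$, so $\Lambda(W)$ has $L^2(P)$ norm at most $c(|V|+1)$. By the Cauchy–Schwarz inequality, its mean is $O(|V|+1)$ under both $P$ and $P'$.

**Step 6: conclusion.** Restore the index $k$. Let $\mathbf Y_1$ be directed by a sum of independent random measures with laws $P'_k$. Let $\mathbf Y_0$ be directed by $\Delta(0)\,dx$ plus a sum of independent random measures with laws $P_k$. Both have mean number of points at most $M_0n$, for a constant $M_0$.

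By (17), replacing every $P'_k$ by $\widetilde P_k$ changes the law of $\mathbf X_1+\mathbf Y_1$ by $o(1)$ in total variation. By (12) and (16), the resulting signed measure is also obtained from the law of $\mathbf X_0+\mathbf Y_0$, by replacing each convolution factor $\Gamma P_k$ with $(1+\phi_{2,k})\Gamma P_k$. Since the $\phi_{2,k}$ are centred, this second replacement has total variation at most
$$\Big\{\prod_k(1+\|\phi_{2,k}\|_2^2)-1\Big\}^{1/2}\le\big(e^{16na_2^2}-1\big)^{1/2}\to0 .$$
Hence $d_n\to0$. ∎

### Proof of Theorems 5 and 6

*Local estimators.* Put $\varsigma=s/(s+d)$ for Theorem 5, and $\varsigma=1$ for Theorem 6. For $0<r<\min(\rho(C_0),1/2)$, we need an estimator with expected error $O(n^{-r\varsigma})$ on a neighbourhood of $C_0$. For Theorem 5, this is (4).

Under $\mathcal A_\Theta$, restrict the quotients $(C_\theta-C_{\theta'})/|\theta-\theta'|$ to $\{|x|\le a_0\}$. Their closure is compact and does not contain $0$. By polarization, a nonzero even continuous function on this ball has a nonzero quadratic form at some $\varphi$ supported in $\{|x|\le a_0/2\}$. Compactness gives finitely many $\varphi_i$ with
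$$|\theta-\theta'|\le c\max_i|Q_{C_\theta}(\varphi_i)-Q_{C_{\theta'}}(\varphi_i)|.$$
By Proposition 8, a minimum distance fit to the $\widehat Q_n(\varphi_i)$ estimates $\theta$, and hence $\lambda$, with expected error $O(n^{-r})$.

*A pilot estimator.* Fix a metric on $\mathcal C$ and $\epsilon>0$. By Lemma 2 and compactness, there are finitely many weights $f_i$ and $c>0$ such that
$$\min_iD_C(f_i)D_{C'}(f_i)\le-c$$
whenever $C$ and $C'$ are at distance at least $\epsilon$. Lemma 7, with $\psi_0=1$ and $r$ small, gives uniformly consistent estimators $\widehat H_n(f_i)$ of $G_n(f_i)$.

Let $\widetilde C_n$ maximize $C'\mapsto\min_i\widehat H_n(f_i)D_{C'}(f_i)$, up to $1/n$, over a countable dense subset of $\mathcal C$. By (2) and (3), this criterion is at least $-o_P(1)$ at the true kernel. At distance $\epsilon$ or more, it is at most $-c_M+o_P(1)$. Letting $\epsilon$ decrease slowly with $n$ gives a pilot that is uniformly consistent on $\mathcal C$ under every $\mathcal A_M$.

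*A single estimator.* The function $\rho$ is lower semicontinuous, being the supremum of $\beta_1(\mathbf 1_S)$ over cubes $S$. For each rational $r\in(0,1/2)$, cover the open set $\{\rho>r\}$ by countably many open balls, such that a local estimator is valid on each doubled ball. Enumerate all these as $(U_i,r_i,\widehat\lambda_n^{(i)})$.

For fixed $I$, consider the event that, for every $i\le I$,
$$\widetilde C_n\in U_i\ \Longrightarrow\ |\widehat\lambda^{(i)}_n-\lambda|\le n^{-r_i\varsigma}\log n .$$
Its probability tends to $1$, uniformly over the model and over $\mu(W_n)\le In$. This remains true for $I=I_n\to\infty$ slowly enough.

Among the $i\le I_n$ with $\widetilde C_n\in U_i$, select one with the largest $r_i$. Return its estimate, truncated to $[0,\max_{\mathcal C}C(0)]$, or return $0$ if there is no such index. If $C_0\ne0$ and $\gamma<\varsigma\min(\rho(C_0),1/2)$, then some $U_i$ contains $C_0$ and has $r_i\varsigma>\gamma$. The selected estimator attains $\gamma$ on any compact neighbourhood of $C_0$ inside $U_i$. For $C_0=0$, only negative exponents are claimed, and truncation suffices.

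*Lower bounds.* Suppose that $\gamma'>\varsigma\min(\rho(C_0),1/2)$ is attained on a neighbourhood $U$. Choose $\gamma>\min(\rho(C_0),1/2)$ with $\varsigma\gamma<\gamma'$, taking $\gamma<1/2$ if $\rho(C_0)<1/2$.

For Theorem 5, let $w$ be smooth, even, compactly supported and positive definite, with $w(0)=1$. Put $C_*=(1-\epsilon)C_0\,w(\cdot/R)$. For $\epsilon$ small and then $R$ large, this kernel lies in the interior of $U$. It satisfies $\rho(C_*)\le(1-\epsilon)\rho(C_0)$. It also satisfies $\mathcal A_C$ with constant $(1-\epsilon/2)B$, by the inequality $1+|\xi|\le(1+|\xi-\xi'|)(1+|\xi'|)$. With $\tau=n^{-\gamma/(s+d)}$ and a small constant $c$, put
$$\Delta_n(x)=c\,\tau^se^{-\pi|x|^2/\tau^2}.$$
Then $0\le\mathcal F(\Delta_n)(\xi)\le(\epsilon/2)B(1+|\xi|)^{-d-s}$.

For Theorem 6, take $C_*=(1-\epsilon)C_0$ and $\Delta_n=cn^{-\gamma}C_0$.

In both cases, $C_*+\Delta_n\in U$ for large $n$. For a suitable $a>0$,
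$$\|C_*\|_{1,a}<\infty,\qquad\|\Delta_n\|_{1,a}\le n^{-\gamma},\qquad\Delta_n(0)\asymp n^{-\varsigma\gamma}.$$
Apply Proposition 10 if $\rho(C_0)<1/2$, and Proposition 9 otherwise. We obtain Cox backgrounds with mean mass at most $M_0n$ and $d_n\to0$.

Condition on their intensity measures and use Definition 4 with $M=4M_0$. By Markov's inequality, under either law the estimator is within $n^{-\gamma'}$ of the true intensity with probability at least $3/4-o(1)$. These two events are disjoint for large $n$, which contradicts $d_n\to0$. ∎
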